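# A Short Proof of the Existence of Sample-Dependent Lifted Critical Points in Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Zhang and Luo proved that, given enough samples, every parameter of a neural network lifts to sample-dependent critical points and saddles of a wider network. We give a short, self-contained proof. The added neurons are wired into a chain that acts as a single neuron with a non-polynomial activation, so that all depths are handled at once. The proof needs neither a layer-by-layer separation of the inputs nor a backpropagation computation. It also makes the sample size required for saddles independent of the wider network.

## 1 Introduction

A wide neural network represents every function that a narrower one does, usually in many ways. Some of these representations inherit criticality from the narrower network for all training samples, as described by the Embedding Principle [3]. Others inherit it only for certain samples.

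The main theorem of Zhang, Zhang and Luo [1, Theorem 4.2.2] says that the second kind exists. Let the hidden widths be $m_l<m_l'$ for $1\le l\le L$, the output dimension $D$, and the parameter size of the narrower network $N$. With $n$ samples, they obtain sample-dependent lifted critical points when $nD>N$, and sample-dependent lifted saddles when

$$
nD>N+D+\sum_{l=2}^L m_l\,(m_{l-1}'-m_{l-1}). \tag{1}
$$

Their proof runs two inductions over the layers. One builds weights, adapted to the data, that keep the inputs apart [1, Proposition A.2.4]. The other compares the Jacobians of the two networks [1, Lemma A.2.1]. In this paper we prove the theorem without either. Our contributions are the following.

- **(a)** We replace the first induction by a chain of neurons that does not depend on the data. It involves one scalar, which is supplied by a countability argument.
- **(b)** We replace the second by differentiating the identity that expresses output preservation. We also prove the required independence of neurons in one computation, with no cases on the parity of the activation and no outside lemma.
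- **(c)** The shorter proof gives more: the factors $m_{l-1}'-m_{l-1}$ disappear from (1), and the loss need not be analytic.

## 2 Related Works

**Embedding Principle.** Duplicated neurons give duplicated criticality equations. This fact underlies the embeddings of Fukumizu and Amari [4] and of Zhang et al. [3]; see [5] for a recent analysis of the resulting critical points. In [1] it is applied to the added neurons of the last hidden layer. We apply it in every layer.

**Linear independence of neurons.** Lemma A.1 is known [1, 6], and a related result appears in [7]. Its proof by a dominant term is the argument used for even activations in [1, 2]. Yarotsky [8, Lemma 1] combines that argument with countability to obtain rational independence. In deep networks, inputs are commonly separated one layer at a time [1, 9, 10]. The idea of treating a chain of neurons as one activation appears in Constantinescu and Popescu [11], who use it to raise the degree of a polynomial activation. Lemma A.2 supplies what this idea needs in our setting.

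**Sample dependence and saddles.** We keep two ideas from [1], which contains the only earlier proof of the theorem known to us. The first is to choose the sample outputs by solving a homogeneous linear system; see also [12]. The second, already present in [2], is to recognize a saddle by nearby non-critical points of equal loss.

## 3 Preliminaries

Vectors $z_1,\dots,z_n$ are called *separated* if none is zero and $z_i\ne\pm z_j$ for $i\neq j$. A *saddle* is a critical point every neighborhood of which contains points of strictly larger and of strictly smaller value. "Almost every" (a.e.) refers to Lebesgue measure.

### 3.1 Fully Connected Neural Networks

A network with $L\ge1$ hidden layers and no biases is the map

$$
H(\theta,x)=W_{L+1}\,\sigma\big(W_L\cdots\sigma(W_1x)\cdots\big)\in\mathbb R^D,\qquad x\in\mathbb R^d,
$$

where $\theta=(W_1,\dots,W_{L+1})$ and $\sigma$ acts entrywise. We fix a narrower network with hidden widths $m_l$ and $N$ weights, and a wider one with hidden widths $m_l'>m_l$ for all $1\le l\le L$. Both are denoted by $H$.

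**Assumption 3.1.** The function $\sigma:\mathbb R\to\mathbb R$ is real analytic and is not a polynomial.

### 3.2 Loss Function

Fix separated inputs $x_1,\dots,x_n\in\mathbb R^d$, as in [1]. For sample outputs $y=(y_i)_{i=1}^n$, the loss of either network is

$$
R_y(\theta)=\sum_{i=1}^n\ell\big(H(\theta,x_i),y_i\big).
$$

**Assumption 3.2.** The function $\ell(p,q)$ on $\mathbb R^D\times\mathbb R^D$ is differentiable in $p$. For each $p$, the range of $\partial_p\ell(p,\cdot)$ contains a neighborhood of $0$.

The theorem in [1] has these hypotheses and further conditions on $\ell$, which we do not need.

## 4 Sample Dependent Lifted Critical Points

Fix an arbitrary parameter $\theta_{\rm narr}$ of the narrower network.

**Definition 4.1** (sample-dependent lifted critical point, after [1]). A parameter $\theta_{\rm wide}$ of the wider network is a *lifted critical point* for given samples if $H(\theta_{\rm wide},\cdot)=H(\theta_{\rm narr},\cdot)$ and both parameters are critical for those samples. It is *sample-dependent* if, for some other samples, $\theta_{\rm narr}$ is critical and $\theta_{\rm wide}$ is not.

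### 4.1 Lifting along a Chain

In the wider network, call the inputs, the outputs and the first $m_l$ neurons of each hidden layer $l$ *old*. Call the remaining neurons *new*. Write a parameter as $(\theta,u,c)$, where

- $\theta$ lists the weights from old units to old units,
- $u$ lists all weights entering new neurons,
- $c$ lists the weights from new neurons to old units.

When $c=0$, old units read only old units, so

$$
H\big((\theta,u,0),\cdot\big)=H(\theta,\cdot)\qquad\text{for all }\theta,u. \tag{2}
$$

Let $f$ be the $(L-1)$-fold iterate of $\sigma$, which is the identity if $L=1$. By Lemma A.2 we can fix $t>0$ such that the analytic function

$$
\psi(z)=\sigma\big(t f(z)\big)
$$

is not a polynomial. Put $t_1=\dots=t_{L-1}=1$ and $t_L=t$.

For $w\in\mathbb R^d$, define $\theta_w=(\theta_{\rm narr},u_w,0)$ as follows. Each new neuron of layer $1$ has weight vector $t_1w$. Each new neuron of layer $l\ge2$ has weight $t_l$ on one new neuron of layer $l-1$, and weight $0$ on all other neurons. Then **all new neurons of layer $l$ compute the same function $g_l$, and $g_L(x)=\psi(w\cdot x)$.** By (2), every $\theta_w$ has the same output function as $\theta_{\rm narr}$.

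### 4.2 Existence of Critical Points and Saddles

**Theorem 4.1** (sample-dependent lifted critical points and saddles). *Let Assumptions 3.1 and 3.2 hold. For any $\theta_{\rm narr}$, any separated inputs $x_1,\dots,x_n$, and a.e. $w\in\mathbb R^d$, the following hold.*

**(a)** *If $nD>N$, there are sample outputs $y,y'$ such that $\theta_{\rm narr}$ is critical for both $R_y$ and $R_{y'}$, while $\theta_w$ is critical for $R_{y'}$ only. Thus $\theta_w$ is a sample-dependent lifted critical point.*

**(b)** *If $nD>N+D+\sum_{l=2}^L m_l$, then $y'$ can be chosen so that $\theta_w$ is a saddle of $R_{y'}$.*

**Remark 4.1.** Since $m_{l-1}'-m_{l-1}\ge1$, condition (1) implies the condition in (b). Hence Theorem 4.1 contains [1, Theorem 4.2.2]. The case $L=D=1$, where we may take $t=1$, contains the one hidden layer result [1, Theorem 4.2.1].

*Proof outline.* Criticality of $\theta_w$ is a homogeneous linear system in the $nD$ derivatives of $\ell$ at the samples. At most $N+D+\sum_{l=2}^Lm_l$ of its equations are different, so counting provides non-zero solutions. Since $\psi$ is not a polynomial, a fixed non-zero vector solves the system only for a null set of $w$. This one fact gives both sample dependence and the saddle property. The complete proof is in Appendix A.2.

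The appendix of [1] also states the theorem for a particular set of lifts [1, Proposition A.2.5]. The same proof gives that form.

**Proposition 4.2** (prescribed lower layers). *Set $\theta=\theta_{\rm narr}$ and $c=0$. The weights entering the new neurons of layers $1,\dots,L-1$ can be chosen so that the values $z_1,\dots,z_n$ of layer $L-1$ at the inputs are separated. For any such choice, let $E$ be the affine space of parameters $(\theta_{\rm narr},u,0)$ having these weights. If $nD>N$, a.e. point of $E$ has the property in Theorem 4.1(a). If (1) holds, $E$ contains a sample-dependent lifted saddle.*

## 5 Illustration

First, we work out a case by hand. Take $\sigma=\exp$, $L=d=D=1$, widths $1$ and $2$, inputs $x_i=i$, and $\ell(p,q)=\frac12(p-q)^2$. Lift the network $a_1e^{w_1x}$ at $(a_1,w_1)=(1,0)$ to $\theta_w=(a_1,w_1,a_2,w_2)=(1,0,0,w)$. With $P(s)=\sum_{i=1}^n(1-y_i)s^i$, we have

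$$
\nabla R_y(\theta_{\rm narr})=\big(P(1),P'(1)\big),\qquad \nabla R_y(\theta_w)=\big(P(1),P'(1),P(e^w),0\big).
$$

Let $w\ne0$. For $n\ge3$, the polynomial $s(s-1)^2$ gives the outputs $y$ of Theorem 4.1. For $n\ge4$, the polynomial $s(s-1)^2(s-e^w)$ gives outputs $y'$ for which $\theta_w$ is a saddle. For $n=3$, the point $\theta_w$ is critical only if $P=0$, and it is then a global minimum. So the bound in (b) is sharp in this example.

Second, take $d=D=1$ and hidden widths $(2,2,2)$ and $(100,100,100)$, so that $N=12$. Condition (1) asks for $406$ samples, while Theorem 4.1(b) asks for $18$.

Finally, we explain the scalar $t$. For a bounded activation such as $\tanh$ we may take $t=1$, because $\psi$ is then bounded and non-constant. In general we may not. The equation $z+s=\frac12\cos(z-s)$ defines an analytic non-polynomial function $s=\sigma(z)$, and its symmetry gives $\sigma(\sigma(z))=z$.

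## 6 Conclusion and Discussion

We showed that sample-dependent lifted critical points arise at every depth for the same reason as in one hidden layer. A chain of unused neurons acts as a single unused neuron, and the output weights of that neuron detect sample dependence.

Depth enters the saddle threshold only through $N$ and the term $\sum_{l=2}^Lm_l$. We do not know whether that term can be removed for all parameters and all separated inputs.

## A Appendix

### A.1 Preparing Lemmas

We use the identity theorem in one variable: an analytic function on $\mathbb R$ either vanishes identically or has only isolated zeros.

**Lemma A.1.** *Let $\psi:\mathbb R\to\mathbb R$ be analytic and not a polynomial, let $z_1,\dots,z_n\in\mathbb R^k$ be separated, and let $b\in\mathbb R^n\setminus\{0\}$. Then $F(w)=\sum_i b_i\,\psi(w\cdot z_i)$ is non-zero for a.e. $w\in\mathbb R^k$.*

*Proof.* For every unit vector $v$ outside finitely many hyperplanes, the numbers $s_i=v\cdot z_i$ have distinct non-zero absolute values. For such $v$,

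$$
\frac{d^j}{d\lambda^j}F(\lambda v)\Big|_{\lambda=0}=\psi^{(j)}(0)\,\sum_i b_i s_i^{\,j}.
$$

The first factor is non-zero for infinitely many $j$, as $\psi$ is analytic and not a polynomial. The second is non-zero for all large $j$, because among the terms with $b_i\ne0$, the one with the largest $|s_i|$ dominates. So $F$ has only isolated zeros on almost every line through the origin. By integration in polar coordinates, its zero set is null. ∎

**Lemma A.2.** *Let $f$ be the identity or an iterate of $\sigma$. Then $\sigma(tf)$ is not a polynomial for some $t>0$.*

*Proof.* Since $\sigma$ is analytic and non-constant, it maps intervals of positive length onto intervals of positive length. So the range $I$ of $f$ is such an interval. If $\sum_i b_i\,\sigma(\tau_if)\equiv0$ with distinct $\tau_i>0$, then $\sum_i b_i\,\sigma(s\tau_i)=0$ for all $s\in I$, and Lemma A.1 gives $b=0$. Thus the uncountably many functions $\sigma(tf)$, $t>0$, are linearly independent. They cannot all lie in the space of polynomials, which has a countable basis. ∎

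### A.2 Proof of Results

*Proof of Theorem 4.1.* Define the *residual* $r=(r_i)_{i=1}^n\in\mathbb R^{nD}$ of sample outputs $y$ by

$$
r_i=\partial_p\ell\big(H(\theta_{\rm narr},x_i),y_i\big).
$$

By (2) and the chain rule, each partial derivative of $R_y$ at $\theta_{\rm narr}$ or at $\theta_w$ is a linear form in $r$, with coefficients independent of $y$. By Assumption 3.2, every sufficiently small vector in $\mathbb R^{nD}$ is a residual. Hence *any collection of fewer than $nD$ linear forms vanishes at some non-zero residual.*

**Step 1: the gradient at $\theta_w$.** Differentiating (2) gives

$$
\nabla_\theta R_y(\theta_w)=\nabla R_y(\theta_{\rm narr}),\qquad \nabla_uR_y(\theta_w)=0.
$$

Now take a weight in $c$, leading from a new neuron of layer $l$ to an old unit. Changing it from $0$ to $s$ adds $s\,g_l(x)$ to the weighted sum entering that unit, whichever new neuron the weight comes from. So $\nabla_cR_y(\theta_w)$ consists of one form, possibly repeated, for each old unit in hidden layers $2,\dots,L$ and in the output layer. In total, $\nabla R_y(\theta_w)=0$ is a system of at most $N+D+\sum_{l=2}^Lm_l$ linear equations in $r$, and it includes $\nabla R_y(\theta_{\rm narr})=0$.

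The forms belonging to the $D$ outputs are the coordinates of

$$
\sum_{i=1}^n\psi(w\cdot x_i)\,r_i. \tag{3}
$$

Applying Lemma A.1 to a coordinate in which some $r_i$ is non-zero, we obtain:

$$
\text{if } r\ne0, \text{ then } \nabla R_y(\theta_w)\neq0 \text{ for a.e. } w. \tag{4}
$$

**Step 2: part (a).** Since $nD>N$, there is a $y$ with non-zero residual and $\nabla R_y(\theta_{\rm narr})=0$. By (4), $\theta_w$ is not critical for $R_y$ for a.e. $w$. Fix any such $w$. If $y'$ has zero residual, both $\theta_{\rm narr}$ and $\theta_w$ are critical for $R_{y'}$.

**Step 3: part (b).** Keep $y$ and $w$. By the count in Step 1, we can now choose $y'$ with non-zero residual so that $\theta_w$, and hence $\theta_{\rm narr}$, is critical for $R_{y'}$. Let $U$ be an open neighborhood of $\theta_w$. The map $v\mapsto\theta_v$ is continuous, so by (4) applied to $y'$, there is a $\theta_v\in U$ with $\nabla R_{y'}(\theta_v)\ne0$. Therefore $R_{y'}$ takes values both above and below $R_{y'}(\theta_v)$ on $U$. By (2), $R_{y'}(\theta_v)=R_{y'}(\theta_w)$. Hence $\theta_w$ is a saddle. ∎

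*Proof of Proposition 4.2.* If $L=1$, then $z_i=x_i$ and there is nothing to choose. If $L\ge2$, use the chain of Section 4.1 for depth $L-1$. By Lemma A.1 with $b=e_i$ and $b=e_i\pm e_j$ ($i\ne j$), where the $e_i$ are the standard basis vectors, the values of its last neuron are separated for a.e. $w$.

Now take any choice with $z_1,\dots,z_n$ separated. Redefine $\theta_w$ as the point of $E$ whose new neurons in layer $L$ all have weight vector $w$. Two things change in Step 1.

- The sum (3) becomes $\sum_i\sigma(w\cdot z_i)\,r_i$, to which Lemma A.1 still applies.
- An old neuron of hidden layer $l\ge2$ contributes up to $m_{l-1}'-m_{l-1}$ forms instead of one.

Steps 2 and 3 therefore give a sample-dependent lifted saddle in $E$ under (1).

Finally, when $nD>N$, the outputs $y,y'$ of Step 2 work for a.e. point of $E$. Every point of $E$ is critical for the zero residual. A point of $E$ is non-critical for $R_y$ whenever the weight vector $w$ of its last neuron in layer $L$ satisfies $\sum_i\sigma(w\cdot z_i)\,r_i\neq0$, and this excludes only a null subset of $E$. ∎
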